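# The Cost of m Constraints in Multiplier Methods Driven by a Descent Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier method replaces a program with $m$ inequality constraints by a sequence of minimizations of an augmented Lagrangian. We compare the work in the whole sequence with the work in one of its members. Suppose that a bound on the multipliers is known, and that each step of the minimization routine achieves a decrease given by a function of the current error, uniformly within that bound. We give a rule which revises the multipliers after every step, keeps the penalty factor fixed, and uses neither tolerances nor knowledge of the routine's rate. It solves a convex program to accuracy of order $\varepsilon$ in $O(m)$ times the number of steps guaranteed for a single minimization to accuracy $\varepsilon$. For convex rate functions, no deterministic scheme restricted to such steps and to convex combinations can improve the factor $m$ uniformly over problems. For routines which need not descend but have a known polynomial rate, a randomized variant has expected overhead $O(m\log 2m)$, apart from an additive logarithmic term. Only steps of the routine are counted; the rule also computes centers of convex sets in $R^m$.

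## 1. Introduction

Hestenes (Ref. 1) and Powell (Ref. 2) proposed to handle constraints by repeated unconstrained minimization, adjusting multipliers so that the penalty factor need not become large. For the problem

$$\text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } f(x)=(f_1(x),\dots,f_m(x))\le 0, \tag{1}$$

the function minimized over $X$ is

$$L_r(x,y)=f_0(x)+\min_{u\ge f(x)}\{y\cdot u+r|u|^2\},\qquad y\in R^m_+ . \tag{2}$$

Here $r\ge0$ is the penalty factor, and $L_0$ is the ordinary Lagrangian. Write

$$g_r(y)=\inf_{x\in X}L_r(x,y),\qquad s(x,y)=L_r(x,y)-g_r(y), \tag{3}$$

and call $s(x,y)$ the *gap*. Rockafellar (Ref. 3) proved that, for a convex program with a Kuhn–Tucker vector and any fixed $r>0$, the update

$$y_i^{k+1}=\max\{0,\;y_i^k+2rf_i(x^k)\} \tag{4}$$

converges if $\sum_k s(x^k,y^k)^{1/2}<\infty$.

That theorem still calls for an infinite sequence of increasingly accurate minimizations. The more frequent updates of Miele *et al.* (Ref. 4) and Fletcher (Ref. 5) point toward a stronger possibility: that the multipliers can be found in the course of what is essentially one minimization. This paper determines how nearly that is possible when, as in Ref. 3, the minimization routine is described only through function values.

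We call the routine the *solver*. One step takes $(x,y)$ to a point $x'\in X$. Our basic assumption is that

$$L_r(x',y)\le L_r(x,y)-\psi(s(x,y))\qquad\text{whenever } s(x,y)\ge\varepsilon, \tag{5}$$

where $\psi$ is nondecreasing and $0<\psi(s)\le s$ for $s>0$. Put

$$T(\varepsilon)=\int_\varepsilon^D \frac{ds}{\psi(s)} . \tag{6}$$

For fixed $y$, each step which leaves the gap at least $\varepsilon$ uses up at least one unit of this integral. Hence $T(\varepsilon)+1$ steps suffice to bring a gap of $D$ below $\varepsilon$. If $\psi$ is convex and $\psi(s)\le s/2$, a solver attaining equality in (5) needs at least $T(\varepsilon)/2$ steps. Thus $T(\varepsilon)$ measures the cost of one minimization.

Later work on (4) has supplied relative error criteria (Ref. 6) and complexity bounds for first-order solvers (Refs. 7–8). Without further regularity, these bounds are polynomial in $1/\varepsilon$ even when the solver converges linearly. Alternatively, the center-of-gravity method (Refs. 9–10) can be applied to $g_r$. It needs $O(m\log(1/\varepsilon))$ accurate minimizations, so its overhead also grows with the accuracy. Nested cutting-plane schemes are analyzed by Usmanova *et al.* (Ref. 11) and Xu (Ref. 12); the latter obtains $O(m\sqrt K\log^3(1/\varepsilon))$ gradient steps for smooth, strongly convex problems with condition number $K$.

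The closest work is that of Fomin and Gasnikov (Ref. 13), who avoid accurate inner solves in saddle-point problems with a low-dimensional block by reusing work between inner problems. We claim no priority for removing the extra logarithm in the smooth, strongly convex case. Black-box reductions without logarithmic loss were found for regularization and smoothing by Allen-Zhu and Hazan (Ref. 14).

We show that, given a bound on the multipliers, about $64mT(\varepsilon)$ steps suffice for *every* solver satisfying (5), under a single rule which does not know $\psi$. Section 3 treats solvers with a known polynomial rate which need not satisfy (5). Section 4 proves a lower bound for deterministic schemes, in which the number of constraints and the slowness of the solver again multiply.

The ingredients of the rule are familiar. It uses centers of gravity, level sets of a dual model (Ref. 15), a target which is reduced when it is missed (Ref. 16), and primal recovery in the manner of Dantzig and Wolfe (Ref. 17). The main point of the analysis is that the growth in volume of the level sets can be charged to the integral (6).

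## 2. Convergence Theorem

Let $X$ be a nonempty set, and let $f_0,\dots,f_m$ be real-valued functions on $X$, with $m\ge1$. Convexity is assumed only where stated. Let $\mu$ be the optimal value in (1). It follows from (2) that, for $y\ge0$,

$$L_0(x,y)\le L_r(x,y)\le L_0(x,y)+r|f(x)|^2,\qquad g_r(y)\le\mu . \tag{7}$$

Moreover, $L_r(x,\cdot)$ is concave and continuous. A *Kuhn–Tucker vector* is a vector $\bar y\ge0$ with $g_0(\bar y)=\mu>-\infty$.

Fix $r\ge0$, $R>0$ and $x^0\in X$, and set

$$Y=\Big\{y\ge0\ \Big|\ \sum_i y_i\le R\Big\},\qquad F(x)=\max_{y\in Y}L_0(x,y)=f_0(x)+R\max\{0,f_1(x),\dots,f_m(x)\}. \tag{8}$$

We assume that there is a finite number $D$ with

$$\max_{y\in Y}L_r(x^0,y)-\inf_{y\in Y}g_r(y)\le D . \tag{9}$$

Such a number exists if all the $f_i$ are bounded below. It also exists if $r>0$ and there is a Kuhn–Tucker vector $\bar y$, since then $g_r(y)\ge\mu-|y-\bar y|^2/4r$.

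A point of a convex body $S\subset R^m$ is *central* if every closed half-space containing it contains at least $1/4$ of the volume of $S$. Grünbaum's theorem (Ref. 18) states that the center of gravity has this property with $1/e$ in place of $1/4$. The margin allows approximate centers, such as those produced by random walks (Ref. 19).

**Algorithm.** Start with $h_0=+\infty$. In cycle $k$, given $x^0,\dots,x^k$ and $h_k>0$, define

$$G_k(y)=\min_{j\le k}L_r(x^j,y),\qquad U_k=\max_{y\in Y}G_k(y),\qquad S_k=\{y\in Y\mid G_k(y)\ge U_k-h_k\}. \tag{10}$$

Choose a central point $y^k$ of $S_k$. Take one solver step on $L_r(\cdot,y^k)$, starting from a point $x^j$ which attains $G_k(y^k)$, and call the result $x^{k+1}$. The *depth* of the cycle is

$$d_k=U_k-G_{k+1}(y^k)\ge0 . \tag{11}$$

If $d_k=0$, stop. If $d_k\ge h_k$, call the cycle *full* and put $h_{k+1}=h_k$. Otherwise, call it *short* and put $h_{k+1}=d_k/2$.

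The algorithm makes no use of $\psi$, $\varepsilon$ or $D$.

**Theorem 2.1.** Suppose that (5) holds for all $x\in X$ and $y\in Y$, and that (9) holds with $D\ge4\varepsilon>0$. Run the algorithm for more than $64mT(\varepsilon)$ cycles, or until it stops, and let $k$ be a cycle of least depth. Then

$$U_k-g_r(y^k)<4\varepsilon . \tag{12}$$

This has the following consequences.

(a) If $X$ and $f_0,\dots,f_m$ are convex, a linear program yields a convex combination $\hat x$ of $x^0,\dots,x^k$ with $F(\hat x)<\mu+4\varepsilon$. If also there is a Kuhn–Tucker vector with $\sum_i\bar y_i\le R/2$, then

$$|f_0(\hat x)-\mu|<4\varepsilon,\qquad \max_{i\ge1} f_i(\hat x)<8\varepsilon/R,\qquad g_r(y^k)>\mu-4\varepsilon . \tag{13}$$

(b) Without convexity, suppose that $g_{\bar r}(\bar y)=\mu$ for some $\bar y\in Y$ and $0\le\bar r<r$. Put $\eta=2[\varepsilon/(r-\bar r)]^{1/2}$. Then some $x^j$, $j\le k$, satisfies

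$$\max_{i\ge1}f_i(x^j)\le\eta,\qquad f_0(x^j)\le\mu+4\varepsilon+R\eta .$$

For a linearly convergent solver, $\psi(s)=\kappa s$, and the bound is $64(m/\kappa)\log(D/\varepsilon)$. The constrained problem is then solved at a linear rate in the *total* number of solver steps. No second-order condition, dual growth condition, or uniqueness is required for this.

For a second example, let the problem be convex, let $X\subset R^n$ be compact with diameter $\ell$, and let the gradient of $L_r(\cdot,y)$ have Lipschitz constant $M$ for all $y\in Y$. A conditional gradient step with line search satisfies (5) with $\psi(s)=\max_{0\le t\le1}(ts-t^2M\ell^2/2)$. The bound becomes $O(m[M\ell^2/\varepsilon+\log(D/\varepsilon)])$ linear minimizations over $X$.

In (a), a Slater point and a lower bound for $\mu$ furnish a suitable $R$ in the usual way. The hypothesis of (b) is dual attainment in the nonconvex theory of Ref. 20. In that case (5) still refers to the infimum over all of $X$, so one would normally take $X$ to be a neighborhood of a local solution.

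In contrast with Ref. 3, we need the bound $R$, and we do not assert that the vectors $y^k$ converge. The choice of $y^k$ is also more expensive than (4), although it involves only the stored numbers $f_i(x^j)$.

The proof uses an elementary fact. If a concave function $G$ attains its maximum $U$ over $Y$, then

$$\operatorname{vol}\{y\in Y\mid G(y)\ge U-b\}\le (b/a)^m\operatorname{vol}\{y\in Y\mid G(y)\ge U-a\},\qquad 0<a\le b . \tag{14}$$

Indeed, contraction toward a maximizer by the factor $a/b$ maps the first set into the second. Put

$$\omega=\sup_{y\in Y}g_r(y),\qquad \delta_k=U_k-\omega,\qquad \Delta_k=U_k-U_{k+1},\qquad e_k=U_k-g_r(y^k).$$

Since $g_r\le G_{k+1}\le G_k$, the numbers $\delta_k$ are nonincreasing. Also $0\le\delta_k\le e_k\le D$ and $d_k\le e_k$.

**Lemma 2.1.** However $x^{k+1}$ is obtained, if the algorithm continues after cycle $k$, then

$$\operatorname{vol}S_{k+1}\le\exp(2m\Delta_k/h_k)\operatorname{vol}S_k . \tag{15}$$

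If the cycle is full, the right side may be multiplied by $3/4$.

**Proof.** Cycle 0 is short and $S_0=Y$, so let $k\ge1$. Put $t=\Delta_k/h_k$. On $S_{k+1}$ we have $G_k\ge U_k-\Delta_k-h_k$. Therefore (14) gives

$$\operatorname{vol}S_{k+1}\le(1+t)^m\operatorname{vol}S_k\le e^{mt}\operatorname{vol}S_k .$$

This proves (15). It also proves the second assertion when $t>1/2$, because $e^{-1/2}<3/4$.

Suppose that the cycle is full and $t\le1/2$. Let

$$S'=\{y\in Y\mid G_{k+1}(y)\ge U_k-h_k\}\subset S_k .$$

We have $G_{k+1}(y^k)\le U_k-h_k<U_{k+1}$. By concavity, $y^k$ is not interior to $S'$. Some closed half-space therefore contains $y^k$ and misses the interior of $S'$. Since $y^k$ is central, $\operatorname{vol}S'\le\frac34\operatorname{vol}S_k$.

The level defining $S'$ equals $U_{k+1}-(1-t)h_k$. Applying (14) to $G_{k+1}$, we obtain

$$\operatorname{vol}S_{k+1}\le(1-t)^{-m}\operatorname{vol}S'\le\tfrac34e^{2mt}\operatorname{vol}S_k . \qquad\square$$

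**Proof of Theorem 2.1.** The number $e_k$ is the sum of $U_k-G_k(y^k)$ and the gap $s_k$ at the starting point of the solver step. The depth $d_k$ is at least the first of these terms, and it is at least $\psi(s_k)$ if $s_k\ge\varepsilon$. One of the two terms is at least $e_k/2$. Hence

$$d_k\ge\psi(e_k/2)\qquad\text{if } e_k\ge4\varepsilon . \tag{16}$$

In particular, (12) holds in any cycle with $d_k<\psi(2\varepsilon)$. It is therefore enough to assume that $d_k\ge\psi(2\varepsilon)$ for $k=0,\dots,N-1$, where $N\ge1$, and to prove that $N\le64mT$. Here $T=T(\varepsilon)$.

Define the nondecreasing function

$$\chi(s)=\tfrac12\psi(\max\{s/2,\,2\varepsilon\}).$$

Our assumption and (16) give $d_k\ge2\chi(\delta_k)$ for $k<N$. Each finite $h_k$ is half of an earlier depth, so $h_k\ge\chi(\delta_k)$ for $k\le N$. Since $\Delta_k=\delta_k-\delta_{k+1}$, it follows that

$$\sum_{k<N}\frac{\Delta_k}{h_k}\le\int_0^D\frac{ds}{\chi(s)}=\frac{8\varepsilon}{\psi(2\varepsilon)}+4\int_{2\varepsilon}^{D/2}\frac{ds}{\psi(s)}\le8T . \tag{17}$$

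The last step uses $\varepsilon/\psi(2\varepsilon)\le\int_\varepsilon^{2\varepsilon}ds/\psi(s)$. The same inequality, together with $\psi(s)\le s$ and $\log t\le t/e$, gives

$$\log\frac D{h_N}\le\log\frac D{2\varepsilon}+\log\frac{4\varepsilon}{\psi(2\varepsilon)}\le\frac32T . \tag{18}$$

We have $h_1\le D/2$, and every later short cycle at least halves $h_k$. By (18), the number of short cycles is at most $\log_2(D/h_N)\le3T$.

Because $G_N\ge U_N-D$ throughout $Y$, inequality (14) gives $\operatorname{vol}S_N\ge(h_N/D)^m\operatorname{vol}Y$. If $N'$ is the number of full cycles, then Lemma 2.1, (17) and (18) yield

$$N'\log\tfrac43\le m\log\frac D{h_N}+2m\sum_{k<N}\frac{\Delta_k}{h_k}\le\frac{35}{2}mT .$$

Thus $N'\le61mT$ and $N\le64mT$. This establishes (12).

For (a), let the weights $\lambda_j\ge0$, $\sum_{j\le k}\lambda_j=1$, minimize $\max_{y\in Y}\sum_j\lambda_jL_0(x^j,y)$. This is a linear program, and its value is $\max_{y\in Y}\min_jL_0(x^j,y)$. For $\hat x=\sum_j\lambda_jx^j$, convexity, (7) and (12) give

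$$F(\hat x)\le U_k<\mu+4\varepsilon .$$

Let $\nu=\max\{0,f_1(\hat x),\dots,f_m(\hat x)\}$. The Kuhn–Tucker vector gives $\mu\le f_0(\hat x)+R\nu/2$, and also $U_k\ge g_r(\bar y)\ge\mu$. These inequalities imply (13).

For (b), choose $x^j$ attaining $G_k(\bar y)$, and let $u\ge f(x^j)$ attain the minimum in (2) at $(x^j,\bar y)$. Then

$$\mu+4\varepsilon>f_0(x^j)+\bar y\cdot u+r|u|^2\ge L_{\bar r}(x^j,\bar y)+(r-\bar r)|u|^2\ge\mu+(r-\bar r)|u|^2 .$$

Hence $|u|<\eta$, and both assertions follow. $\square$

## 3. Theorem for Solvers with a Known Rate

Accelerated gradient and subgradient methods carry guarantees for whole runs. Suppose, in place of (5), that for every $y\in Y$ and $n\ge1$, a run of $n$ steps produces a point $x\in X$ with

$$s(x,y)\le An^{-q}, \tag{19}$$

where $A>0$ and $q>0$ are known. Each run may start afresh. In the smooth example of Section 2, Nesterov's method (Ref. 21) has $q=2$.

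We solve each subproblem only as accurately as the model requires, in the spirit of Ref. 22. Cycles are then expensive only when $y^k$ is nearly optimal. A small random displacement of $y^k$ makes such cycles rare.

**Modified Algorithm.** Fix $\varepsilon>0$. Let $c^k$ be the center of gravity of $S_k$, draw $\xi^k$ uniformly from $S_k$, and put

$$y^k=\Big(1-\frac1{4m}\Big)c^k+\frac1{4m}\,\xi^k . \tag{20}$$

Make runs of lengths $n=1,2,4,\dots$ until the output $x$ satisfies

$$An^{-q}\le\max\{U_k-L_r(x,y^k),\,\varepsilon\}, \tag{21}$$

and put $x^{k+1}=x$. Stop if $d_k<\varepsilon$. Otherwise, update $h_k$ as before.

**Theorem 3.1.** Suppose that (19) holds, and that (9) holds with $D\ge4\varepsilon$. Then the modified algorithm stops, and the conclusions of Theorem 2.1 hold for its last cycle. The expected total number of solver steps is at most

$$C_q\,m\big[\log(2m)\,(A/\varepsilon)^{1/q}+\log(mD/\varepsilon)\big], \tag{22}$$

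where $C_q$ depends only on $q$.

We do not know whether the factor $\log(2m)$ can be removed.

**Proof.** The point $y^k$ is the center of gravity of the contraction of $S_k$ toward $\xi^k$ by the factor $1-1/(4m)$. This subset has at least $3/4$ of the volume of $S_k$. Since $3/(4e)>1/4$, Grünbaum's theorem shows that $y^k$ is central. Thus Lemma 2.1 applies.

By (19) and (21), $e_k\le d_k+\max\{d_k,\varepsilon\}$. If the algorithm stops, then $e_k<2\varepsilon$, which gives (12) and its consequences. Otherwise, $d_k\ge\max\{\delta_k/2,\varepsilon\}$. In every cycle, therefore,

$$h_k\ge\tfrac14\max\{\delta_k,2\varepsilon\}. \tag{23}$$

The test (21) is passed as soon as $An^{-q}\le\max\{e_k/2,\varepsilon\}$. Hence cycle $k$ uses at most

$$1+4\big(A/\max\{e_k/2,\varepsilon\}\big)^{1/q} \tag{24}$$

solver steps.

Fix $\sigma\ge4\varepsilon$, and let $N(\sigma)$ be the number of cycles with $e_k\le\sigma$. We claim that

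$$E\,N(\sigma)\le Cm\log(m\sigma/\varepsilon), \tag{25}$$

where $C$ denotes an absolute constant which may change from line to line.

Call cycle $k$ *late* if $\delta_k\le\sigma$ and $h_k\le\sigma$. All cycles following a late one are late. If $e_k\le\sigma$ and cycle $k$ is not late, then $d_k\le\sigma<h_k$, so the next cycle is late. Thus at most one cycle counted by $N(\sigma)$ is not late.

Put

$$V=\operatorname{vol}\{y\in Y\mid g_r(y)\ge\omega-\sigma\},\qquad w_k=\log\frac{\operatorname{vol}S_k}{(4m)^mV}.$$

Here $V>0$, since $g_r$ is concave and bounded on $Y$. Given the earlier cycles, $y^k$ is uniformly distributed on a set of volume $(4m)^{-m}\operatorname{vol}S_k$. The event $e_k\le\sigma$ implies $g_r(y^k)\ge\omega-\sigma$, so its conditional probability is at most $e^{-w_k}$.

In a late cycle, the set defining $V$ lies in $\{G_k\ge U_k-2\sigma\}$. By (14) and (23),

$$w_k\ge-m\log(16m\sigma/\varepsilon). \tag{26}$$

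Between two late cycles $i<k$, inequality (23) permits at most $\log_2(2\sigma/\varepsilon)$ short cycles. It also gives

$$\sum_{j=i}^{k-1}\frac{\Delta_j}{h_j}\le\int_0^\sigma\frac{4\,ds}{\max\{s,2\varepsilon\}}\le C\log(\sigma/\varepsilon).$$

Lemma 2.1 now yields

$$w_k\le w_i-(k-i)\log\tfrac43+Cm\log(\sigma/\varepsilon). \tag{27}$$

By (26) and (27), at most $Cm\log(m\sigma/\varepsilon)$ late cycles have $w_k<0$. For each integer $j\ge0$, at most $Cm\log(\sigma/\varepsilon)$ late cycles have $j\le w_k<j+1$. These bounds hold for every outcome of the random choices. Summing the conditional probabilities proves (25).

When $\sigma=D$, every cycle after the first is late and has $w_k<0$. The algorithm therefore stops within $Cm\log(mD/\varepsilon)$ cycles. By (24), the expected number of solver steps is at most

$$Cm\log(mD/\varepsilon)+4\sum_{j\ge2}\Big(\frac{A}{2^{j-2}\varepsilon}\Big)^{1/q}E\,N(2^j\varepsilon).$$

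Substitution of (25) gives (22). $\square$

## 4. Lower Bound Theorem

By a *scheme* we mean a deterministic procedure of the following kind. It starts from $x^0$ and repeatedly requests a solver step. For each request it chooses any $y\ge0$ and any starting point in the convex hull of the points obtained so far. Its output is a point of that hull.

The scheme may know $m,r,R,D,\psi,\varepsilon$, and may evaluate $f_0,\dots,f_m$ on the hull. It has no other access to the problem. The algorithm of Section 2, with centers of gravity, is a scheme. So is method (4), started from $y^0\ge0$, with any stopping rule based on these data.

**Theorem 4.1.** Let $m\ge4$ and $D>2^{17}\varepsilon$. Let $\psi$ be convex on $[0,\infty)$, with $\psi(0)=0$ and $0<\psi(s)\le s/2$ for $s>0$. Suppose that

$$2r(mD/R)^2\le\psi(\varepsilon). \tag{28}$$

Then, for every scheme making at most

$$\frac{m}{1100}\,T(2^{17}\varepsilon) \tag{29}$$

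requests, there are a linear program of the form (1), a starting point satisfying (9), and solver responses satisfying (5), such that the output $x$ has $F(x)\ge\mu+4\varepsilon$. The program has a Kuhn–Tucker vector with $\sum_i\bar y_i=R/4$.

Condition (28) holds if $r=0$, and for any $r$ if $R$ is large enough. The bound of Theorem 2.1, which is uniform in $r$ and $R$, is therefore optimal for these $\psi$, up to absolute constants in the number of steps and in the accuracy.

When $\psi(s)=\kappa s$ with $\kappa\le1/2$, one can also fix $r>0$, $R$ and $D$, and apply the theorem with $D$ replaced by $\min\{D,(R/m)(\kappa\varepsilon/2r)^{1/2}\}$. As $\varepsilon\to0$, the optimal number of steps is then of order $(m/\kappa)\log(1/\varepsilon)$ for every fixed penalty factor.

The proof uses a resisting construction on nested cubes, following Nemirovsky and Yudin (Ref. 23). The additional task is to make each of the $m$ directions expensive, even after the scheme has solved some subproblems exactly. For this purpose, new vertices are disclosed gradually, through their convex combinations with old points.

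**Proof.** Introduce the coordinates

$$z_j=\frac{4m}{R}\Big(y_j-\frac1m\sum_iy_i\Big),\qquad j=1,\dots,m,$$

so that $z$ lies in $H=\{z\mid\sum_jz_j=0\}$. On $Y$ we have $z_j\ge-4$. Every $z\in H$ with $|z|_\infty\le1$ comes from the point of $Y$ given by $y_j=R(1+z_j)/4m$, whose coordinates sum to $R/4$.

An affine function $x(z)$ on $H$ can be written as $x_0+\sum_ix_iy_i$. Identify it with the point $(x_0,\dots,x_m)$, and let $f_i(x)=x_i$. Then $L_0(x,y)=x(z)$. For a polytope $P$ of such points, write $P(z)=\min_{x\in P}x(z)$.

The construction proceeds in stages. A stage has a center $c\in H$, a radius $\rho$, a level $a$, a margin $\beta>0$, and a polytope $Q$. Put

$$v_j(z)=a+(\beta/\rho)(z_j-c_j),\qquad v(z)=\min_jv_j(z)\le a .$$

We require that, for $z\in H$,

$$Q(z)\le a+\beta,\ \text{ with equality if } |z-c|_\infty\le\rho;\qquad Q(z)\le v(z)+64\beta . \tag{30}$$

In the first stage, take $c=0$, $\rho=1$, $a=0$ and $\beta=D/5$. Let $x^0$ be the constant $\beta$, and let $Q$ be the convex hull of $x^0$ and the functions $v_j+2\beta$. Then (30) holds. All later cubes will lie inside the first.

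The *provisional problem* of a stage has $X=\operatorname{conv}(Q,v_1,\dots,v_m)$. The mean of the $v_j$ is a feasible point with objective value $a$, and $X(c)=a$. Thus $\mu=a$, and $c$ gives a Kuhn–Tucker vector of the required size.

*Responses within a stage.* We keep an index set $J$, initially empty, and weights $\tau_j\in[1/8,1/4]$ for $j\notin J$, initially $1/8$. Define

$$Q_J=\operatorname{conv}(Q,\{v_j\}_{j\in J}),\qquad P=\operatorname{conv}\Big(Q_J\cup\bigcup_{j\notin J}\big[(1-\tau_j)Q_J+\tau_jv_j\big]\Big).$$

The polytope $P\subset X$ grows when $J$ or a weight grows. It will contain every point obtained by the scheme. Put $\kappa=\psi(64\beta)/(64\beta)\le1/2$.

Consider a request with starting point $x\in P$ and multiplier corresponding to $z$. For $j\notin J$, let $b_j=\max\{Q_J(z)-v_j(z),0\}$, and let $b$ be the largest $b_j$. Then

$$P(z)=Q_J(z)-\max_{j\notin J}\tau_jb_j,\qquad X(z)=Q_J(z)-b .$$

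By (30), the number $p=P(z)-X(z)$ satisfies $0\le p\le b\le64\beta$.

Select $j\notin J$ maximizing $\tau_jb_j$; then $b_j\ge b/2$. If $\tau_j+4\kappa\le1/4$, increase $\tau_j$ by $4\kappa$. This lowers $P(z)$ by at least $2\kappa b$. Otherwise, add to $J$ both $j$ and an index attaining $b$. This lowers $P(z)$ by $p$. In either case the decrease is at least $2\kappa p$, which is at least $2\psi(p)$ by convexity of $\psi$. Return a point $x'$ of the new $P$ which minimizes $x'(z)$.

The function $2\psi$ has Lipschitz constant at most 1, since it is convex, nondecreasing, and bounded by $s$. Putting $\sigma=x(z)-X(z)\ge p$, we obtain

$$x(z)-x'(z)\ge\sigma-p+2\psi(p)\ge2\psi(\sigma). \tag{31}$$

Let the stage last for

$$\max\{1,\lfloor m/(128\kappa)\rfloor\}\ge m/(256\kappa) \tag{32}$$

requests. Each enlargement of $J$ adds at most two indices, one of which has been selected more than $1/(32\kappa)$ times. Since $m\ge4$, it follows that $|J|\le m/2$ throughout the stage.

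At any time in the stage, define $c'\in H$ by

$$c'_j=c_j+\frac\rho2\quad(j\in J),\qquad c'_j=c_j-\frac\rho2\,\frac{|J|}{m-|J|}\quad(j\notin J).$$

Then $|c'-c|_\infty\le\rho/2$. If $|z-c'|_\infty\le\rho/8$, we have $Q_J(z)\ge a+3\beta/8$, and $v_j(z)\ge a-5\beta/8$ for every $j$. Since $\tau_j\le1/4$,

$$P(z)\ge a+\beta/8\qquad\text{for } |z-c'|_\infty\le\rho/8 . \tag{33}$$

*Passage to the next stage.* Take the center $c'$ and

$$\rho'=\rho/8,\qquad\beta'=\beta/64,\qquad a'=a+7\beta/64 .$$

Let $Q'$ be the convex hull of $P$ and the constant $a+\beta/8=a'+\beta'$. The first part of (30) follows from (33). Next,

$$v'(z)\ge a'-\frac\beta{16}+\frac{v(z)-a}{8}\ge a+\frac{v(z)-a}{8}\ge v(z). \tag{34}$$

Because the weights began at $1/8$, we also have

$$Q'(z)\le\frac78Q(z)+\frac18v(z)\le a+\frac{7\beta}8+\frac{v(z)-a}{8}.$$

Hence $Q'(z)\le v'(z)+64\beta'$, which is the second part of (30). Finally, $P\subset X$ and (34) show that the new provisional problem satisfies

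$$X'(z)\ge X(z)\qquad\text{for all } z\in H . \tag{35}$$

*Conclusion.* Use all stages with $\beta\ge32\varepsilon$, and let $s_i=64\beta$ in stage $i$. The last $s_i$ is less than $2^{17}\varepsilon$. Since $s/\psi(s)$ is nonincreasing, (32) shows that these stages accommodate at least

$$\frac m{256}\sum_i\frac{s_i}{\psi(s_i)}\ge\frac{m}{256\log64}\sum_i\int_{s_i}^{64s_i}\frac{ds}{\psi(s)}\ge\frac m{1100}\,T(2^{17}\varepsilon)$$

requests. The scheme therefore stops within one of them. Take the provisional problem of that stage as the actual problem. Its set $X$ contains all the points returned, and (33) gives $F(x)\ge\mu+\beta/8\ge\mu+4\varepsilon$ for the output $x$.

It remains to verify (9) and (5). By (7) and (35), $g_r\ge-4D/5$ on $Y$, while $L_r(x^0,y)=D/5$. Thus (9) holds.

All points of $X$ satisfy $|f(x)|\le mD/R$. Hence $0\le L_r-L_0\le\zeta$, where $\zeta=r(mD/R)^2\le\psi(\varepsilon)/2$. By (35), the actual gap $s$ at any request is at most $\sigma+\zeta$, with $\sigma$ as in (31). Consequently, whenever $s\ge\varepsilon$,

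$$L_r(x,y)-L_r(x',y)\ge2\psi(\sigma)-\zeta\ge2\psi(s)-2\zeta\ge\psi(s).$$

This is (5). $\square$

## References

1. Hestenes, M. R., *Multiplier and Gradient Methods*, Journal of Optimization Theory and Applications, Vol. 4, pp. 303–320, 1969.
2. Powell, M. J. D., *A Method for Nonlinear Constraints in Minimization Problems*, Optimization, Edited by R. Fletcher, Academic Press, New York, 1969.
3. Rockafellar, R. T., *The Multiplier Method of Hestenes and Powell Applied to Convex Programming*, Journal of Optimization Theory and Applications, Vol. 12, pp. 555–562, 1973.
4. Miele, A., Moseley, P. E., Levy, A. V., and Coggins, G. M., *On the Method of Multipliers for Mathematical Programming Problems*, Journal of Optimization Theory and Applications, Vol. 10, pp. 1–33, 1972.
5. Fletcher, R., *A Class of Methods for Nonlinear Programming with Termination and Convergence Properties*, Integer and Nonlinear Programming, Edited by J. Abadie, North-Holland, Amsterdam, 1970.
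6. Eckstein, J., and Silva, P. J. S., *A Practical Relative Error Criterion for Augmented Lagrangians*, Mathematical Programming, Vol. 141, pp. 319–348, 2013.
7. Lan, G., and Monteiro, R. D. C., *Iteration-Complexity of First-Order Augmented Lagrangian Methods for Convex Programming*, Mathematical Programming, Vol. 155, pp. 511–547, 2016.
8. Sujanani, A., Ghadimi, S., and Wolkowicz, H., *Optimal Nonergodic Primal-Dual Complexity of Efficient Inexact Parameter-Free Augmented Lagrangian Methods*, arXiv:2608.03170, 2026.
9. Levin, A. Yu., *On an Algorithm for the Minimization of Convex Functions*, Soviet Mathematics Doklady, Vol. 6, pp. 286–290, 1965.
10. Newman, D. J., *Location of the Maximum on Unimodal Surfaces*, Journal of the ACM, Vol. 12, pp. 395–398, 1965.
11. Usmanova, I., Kamgarpour, M., Krause, A., and Levy, K. Y., *Fast Projection onto Convex Smooth Constraints*, arXiv:2109.09835, 2021.
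12. Xu, Y., *First-Order Methods for Problems with O(1) Functional Constraints Can Have Almost the Same Convergence Rate as for Unconstrained Problems*, arXiv:2010.02282, 2020.
13. Fomin, I., and Gasnikov, A. V., *Saddle-Point Problems with a Low-Dimensional Block Do Not Need Accurate Inner Solves*, arXiv:2609.32441, 2026.
14. Allen-Zhu, Z., and Hazan, E., *Optimal Black-Box Reductions between Optimization Objectives*, Advances in Neural Information Processing Systems, Vol. 29, 2016.
15. Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., *New Variants of Bundle Methods*, Mathematical Programming, Vol. 69, pp. 111–147, 1995.
16. Goffin, J. L., and Kiwiel, K. C., *Convergence of a Simple Subgradient Level Method*, Mathematical Programming, Vol. 85, pp. 207–211, 1999.
17. Dantzig, G. B., and Wolfe, P., *Decomposition Principle for Linear Programs*, Operations Research, Vol. 8, pp. 101–111, 1960.
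18. Grünbaum, B., *Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes*, Pacific Journal of Mathematics, Vol. 10, pp. 1257–1261, 1960.
19. Bertsimas, D., and Vempala, S., *Solving Convex Programs by Random Walks*, Journal of the ACM, Vol. 51, pp. 540–556, 2004.
20. Rockafellar, R. T., *Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming*, SIAM Journal on Control, Vol. 12, pp. 268–285, 1974.
21. Nesterov, Y., *Smooth Minimization of Non-Smooth Functions*, Mathematical Programming, Vol. 103, pp. 127–152, 2005.
22. de Oliveira, W., and Sagastizábal, C., *Level Bundle Methods for Oracles with On-Demand Accuracy*, Optimization Methods and Software, Vol. 29, pp. 1180–1209, 2014.
23. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
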